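\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\oM}{\overline{\mathbb{M}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ep}{\epsilon}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{\bf Robust Estimation of Mean Values\\ under Independent Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many simulations are needed to estimate the worst-case mean of a bounded quantity when the uncertainty consists of independent blocks with unknown symmetric unimodal densities. For one block, sample reuse has a cost logarithmic in the volume ratio $R$ of the largest and smallest uncertainty sets. We show that, at a fixed accuracy, the optimal cost is bounded in terms of $R$ however many blocks there are, and that its largest value is $R^{1/e+o(1)}$. For every block structure we find the optimal cost up to a polylogarithmic factor. It can be exponentially smaller than the cost of sample reuse.
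\end{abstract}

\section{Introduction}

A performance index of an uncertain system often has the form $\bs Q=q(\bs V,\bs\Delta)$, where $\bs V$ has a known law and the independent vector $\bs\Delta$ has a law of which only the shape is known. Chen \cite{Chen} treats the case in which the density of $\bs\Delta$ is a nonincreasing function of a single norm. The extreme values of $\E[\bs Q]$ then come from uniform distributions on nested balls. He shows that sample reuse supplies $N$ samples for every ball at the price of $N$ simulations plus, in the limit of fine grids, a Poisson number with mean $N\ln R$. Here $R=V_{\max}/V_{\min}$ is the ratio of the largest volume to the smallest. The dimension and the norm enter only through $R$.

In the model of Barmish and Lagoa \cite{BL}, from which this assumption descends, the uncertain parameters are independent and each has its own range. The extremal sets are then boxes, which are not nested. We ask whether the volume ratio still controls the number of simulations and, if so, what takes the place of $\ln R$.

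To cover both models, let $\bs\Delta=(\bs\Delta_1,\dots,\bs\Delta_n)$ have independent blocks $\bs\Delta_i\in\mathbb R^{d_i}$, each with its own norm. Given $r_i>0$ and $\kappa_i>1$, we assume:

(i) $\|\bs\Delta_i\|\le r_i$;

(ii) the density of $\bs\Delta_i$ is a nonincreasing function of the norm;

(iii) this density is constant on the ball of radius $r_i/\kappa_i$.

\noindent
Condition (iii) specifies the smallest set, as the last grid point does in \cite{Chen}, so that $R=\prod_i\kappa_i^{d_i}$. The function $q$ is Borel with values in $[0,1]$ and is otherwise unknown. A {\it simulation} is one evaluation of $q$. As in \cite{Chen}, complexity means the number of simulations.

We shall prove that, at a fixed accuracy and confidence, $R^{1/e+o(1)}$ simulations always suffice, and that no method achieves a smaller exponent. For a given block structure the leading factor is $\prod_i(1+L_i/e)$, where $L_i=d_i\ln\kappa_i$, whereas sample reuse pays $\prod_i(1+L_i)$. The earlier analyses of sample reuse that we know of \cite{Chen,CZA1,CZA2,CZA3} concern a single chain of sets and the cost of particular algorithms. Our lower bound applies to all algorithms, including adaptive ones.

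Section 2 expresses the bounds of $\E[\bs Q]$ in convenient coordinates. Section 3 computes the cost of sample reuse and introduces a cheaper estimator. Section 4 removes the dependence on the number of blocks. Section 5 contains the main results, and Section 6 concludes. The theorems are proved in the appendices.

\section{Bounds of Expectation}

We call $L_i$ the {\it width} of block $i$, and put $\mathscr B=\prod_i[0,L_i]$. Note that $\sum_iL_i=\ln R$. For $s\in\mathscr B$, let $\M(s)$ be the mean of $\bs Q$ when each $\bs\Delta_i$ is uniform on the ball of radius $(r_i/\kappa_i)e^{s_i/d_i}$. By the layer cake formula, a density satisfying (i)--(iii) is a mixture of these uniform densities. The sharp bounds for $\E[\bs Q]$ are therefore
\[
\underline{\M}=\min_{s\in\mathscr B}\M(s),\qquad \oM=\max_{s\in\mathscr B}\M(s).
\]
This is the truncation principle of \cite{BL}. Since $q$ can be replaced by $1-q$, we consider only $\oM$.

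Define the {\it level} $y$ of a point $\Delta$ by $y_i=\max\{0,\,d_i\ln(\kappa_i\|\Delta_i\|/r_i)\}$. To {\it simulate at level} $y\in\mathscr B$, draw $\bs V$ and independent uniform points $U_i$ of the unit balls, and evaluate $q$ with
\[
\Delta_i=\frac{r_i}{\kappa_i}U_i\quad\text{if }y_i=0,\qquad
\Delta_i=\frac{r_i}{\kappa_i}e^{y_i/d_i}\frac{U_i}{\|U_i\|}\quad\text{if }y_i>0.
\]
Let $g(y)$ be the mean of the result. The variable $-d_i\ln\|U_i\|$ is standard exponential and is independent of $U_i/\|U_i\|$. Hence
\begin{equation}\label{level}
\M(s)=\E_s[g(Y)],\qquad Y_i=\max\{0,\,s_i-E_i\},
\end{equation}
where the $E_i$ are independent standard exponential variables. We write $\Pr_s$ and $\E_s$ for probability and expectation under this law of $Y$. Let $\nu$ be the product, over $i$, of a unit mass at $0$ plus Lebesgue measure on $(0,L_i]$. The density of $Y$ with respect to $\nu$ is
\[
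f_s(y)=\prod_{i=1}^n e^{y_i-s_i}\,\I\{y_i\le s_i\}.
\]
In one coordinate, the laws with parameters $s_i$ and $s_i'$ have total variation distance $1-e^{-|s_i-s_i'|}$. Thus
\begin{equation}\label{lip}
|\M(s)-\M(s')|\le\sum_i|s_i-s_i'|.
\end{equation}

Our algorithms use only this structure. By a {\it level problem} we mean a list of widths, together with a procedure that uses one simulation and fresh randomness to return a $[0,1]$-valued variable of mean $g(y)$ at any requested $y\in\mathscr B$. Its function $\M$ is defined by (\ref{level}).

Throughout, the accuracy $\ep\in(0,\frac12)$ is fixed, $\Phi$ is the standard normal distribution function, and
\[
C=\sum_{i=1}^n\ln\Big(1+\frac{L_i}{e}\Big),\qquad
W=\sum_{i=1}^n\frac{L_i}{L_i+e},\qquad z=\Phi^{-1}(1-2\ep).
\]

\section{Sample Reweighting}

We first compute the cost of sample reuse. Suppose that a scheme provides $N$ uniform samples for every $s$ in a product grid containing the corners of $\mathscr B$. The mean measure of the simulated levels dominates $Nf_s\,d\nu$ for each such $s$. The expected cost is therefore at least $N\int\max_sf_s\,d\nu$, a standard bound for couplings \cite{MS}. This integral factors over the blocks, and the bound is attained as follows. Run the algorithm of \cite{Chen} with sample size one independently in each block, evaluate $q$ at all combinations of the resulting points, and repeat $N$ times. As the mesh tends to zero, the cost tends to
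\begin{equation}\label{reuse}
N\prod_{i=1}^n(1+L_i).
\end{equation}
For $n$ equal blocks and fixed $R$, this approaches $NR$ as $n\to\infty$.

To do better, we give up exact uniform samples. Let $K(y)$ be the number of nonzero coordinates of $y$. Draw $Y^1,\dots,Y^T$ independently from the probability density
\[
h(y)\ \propto\ \exp\big(-K(y)+z\sqrt{K(y)}\,\big)
\]
with respect to $\nu$, and let $Q_j$ be the result of a simulation at level $Y^j$. With $\omega_s=f_s/h$ and a threshold $B$, put
\begin{equation}\label{est}
\widehat\M(s)=\frac12+\frac1T\sum_{j=1}^T\Big(Q_j-\frac12\Big)\,\omega_s(Y^j)\,\I\{\omega_s(Y^j)\le B\}.
\end{equation}
Truncation of importance weights is a known device \cite{Ion}. Chatterjee and Diaconis \cite{CD} showed that, for one target and one proposal, the required sample size is governed by the typical value of the log-weight. Our density $h$ is chosen to control the relevant quantile of the log-weight for all $s$ at once.

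\begin{theorem}\label{T1}
There is a constant $c$, depending only on $\ep$, with the following property. For any level problem with $n$ blocks and any $0<\gamma\le\ep/(8+16\sqrt C)$, one can choose a threshold $B$, a finite grid $\mathscr S\subset\mathscr B$ and a sample size
\[
T\le n^2\gamma^{-c}\,e^{C+z\sqrt W},
\]
none of them depending on $g$, such that $|\max_{s\in\mathscr S}\widehat\M(s)-\oM|\le\ep-\gamma$ with probability at least $0.9$.
\end{theorem}

Appendix A contains the proof. Reweighting also helps when unbiased estimates are wanted. Take instead $B=\infty$ and $h=2^{-K}/\prod_i(1+L_i/2)$ in (\ref{est}). Since $e^{-2s_i}+2\int_0^{s_i}e^{2(x-s_i)}dx=1$, we have $\int f_s^2/h\,d\nu=\prod_i(1+L_i/2)$ for every $s$. Thus $\lceil N\prod_i(1+L_i/2)\rceil$ simulations match the worst-case variance $1/(4N)$ of sample reuse. For a single block, this halves the Poisson term $N\ln R$.

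\section{Block Reduction}

Theorem \ref{T1} does not yet answer our question, because $n$ can be arbitrarily large for a fixed $R$. We now replace the narrow blocks by a random selection of them, with widths adjusted to preserve the total.

Let $0<\gamma<1$, $D=\lceil24(C+1)/\gamma\rceil$ and $k=D^9$. Call block $i$ {\it light} if $L_i\le1/D$, and {\it heavy} otherwise. If no block is light, leave the problem unchanged. Otherwise, let $\Lambda$ be the total width of the light blocks, and draw independent light indices $I_1,\dots,I_k$ with $\Pr\{I_j=i\}=L_i/\Lambda$.

The {\it reduced problem} consists of the heavy blocks and $k$ new blocks, each of width $\ell=\Lambda/k$. To simulate it with levels $y_1',\dots,y_k'$ in the new blocks, simulate the original problem with the same heavy levels and with
\[
y_i=\frac{L_i}{\ell}\,\max\{y_j':I_j=i\}\qquad\text{for each light }i,
\]
where $\max\emptyset=0$. Given $I_1,\dots,I_k$, this is a level problem. We mark its quantities with a prime.

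\begin{theorem}\label{T2}
The reduced problem has at most $2D^9$ blocks, and it satisfies $|C'-C|\le1$ and $|W'-W|\le1$. Moreover, $|\oM'-\oM|\le\gamma$ with probability at least $0.9$.
\end{theorem}

Appendix B contains the proof. The main point is that maximizing over the selected blocks does not inflate the bound. We use the Poisson structure of the levels to approximate $\oM$ by the value of a dense constraint satisfaction problem. That such values survive subsampling goes back to \cite{GGR,AFKK}. Polynomial dependence on the arity, which is essential here, was obtained by Bernasconi et al.\ \cite{BCC}. For completeness we prove the weighted version that we need, using the conditioning argument of information-theoretic de Finetti theorems \cite{BH,BGK}.

\section{Minimax Complexity}

Fix $\delta\in(0,\frac12)$. Let $\mathcal N$ be the least integer $T$ for which some algorithm, using at most $T$ simulations, estimates $\oM$ within $\ep$ with probability at least $1-\delta$ for every $q$. The algorithm may be randomized, and it may choose each point $(v,\Delta)$ in the light of all earlier results.

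\begin{theorem}\label{T3}
There are constants $c_1,c_2>0$, depending only on $\ep$ and $\delta$, such that
\[
c_1\,e^{C+z\sqrt W}\ \le\ \mathcal N\ \le\ (2+C)^{c_2}\,e^{C+z\sqrt W}
\]
for every number of blocks, all dimensions, norms and radii, and every law of $\bs V$. The upper bound is achieved by a nonadaptive algorithm. The lower bound holds even if $q$ takes only the values $0$ and $1$ and does not depend on $\bs V$.
\end{theorem}

Appendix C contains the proof. For example, with $n$ scalar parameters and $\kappa_i=2$, we get $\mathcal N^{1/n}\to1+(\ln2)/e\approx1.255$. The corresponding rate for sample reuse, by (\ref{reuse}), is $1+\ln2\approx1.693$. The lower bound tends to infinity with any $\kappa_i$, so a restriction such as (iii) is unavoidable.

The number $\ln(1+L/e)$ is the capacity of the channel with additive standard exponential noise and input in $[0,L]$. This capacity and the optimal input law are given by Rose and Mian \cite[Theorem 1]{RM}, and our lower bound uses their input law as a prior. Expansions with a capacity term and a square-root term are familiar from channel coding \cite{PPV} and channel simulation \cite{CRBT}. For $n$ uses of a fixed channel, a remainder of order $\ln n$ is harmless. Our question requires a remainder that is independent of $n$, and Theorem \ref{T3} provides one. This allows us to maximize over block structures.

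\begin{theorem}\label{T4}
Let $\mathcal N^*(R)$ be the supremum of $\mathcal N$ over all block structures with volume ratio $R$. Then $\mathcal N^*(R)$ is finite for every $R>1$, and
\[
\ln\mathcal N^*(R)=\frac{\ln R}{e}+z\sqrt{\frac{\ln R}{e}}+O(\ln\ln R)\qquad\text{as }R\to\infty.
\]
The same holds if all blocks are required to be scalar.
\end{theorem}

Appendix D contains the proof. The method of \cite{Chen} estimates $\M$ at every radius and then takes the extreme values. Our last result shows that an accurate estimate of the whole function $\M$ cannot be obtained at a cost bounded in terms of $R$. Even one nearly extremal distribution cannot be found at such a cost.

\begin{theorem}\label{T5}
There are $R>1$ and $c_3>0$, depending only on $\ep$, such that the following holds for all large $n$. Let there be $n$ scalar blocks of width $(\ln R)/n$. If an algorithm returns, for every $q$, a point $\widehat s$ with $\M(\widehat s)\ge\oM-\ep$ with probability at least $1-\delta$, then it needs more than $c_3n$ simulations.
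\end{theorem}

Appendix E contains the proof.

\section{Conclusion}

With independent uncertainties, the volume ratio still bounds the cost of robust estimation, but the logarithm becomes a power with exponent $1/e$. This exponent is attained by reweighting the samples and selecting blocks at random. The results concern the number of simulations at a fixed accuracy. We have not optimized the polylogarithmic factor, which is large, and the final maximization over the grid is an exhaustive search for which we claim no efficient implementation.

\appendix

\section{Proof of Theorem 1}

The function $f_*=e^{-C-K}$ is a probability density with respect to $\nu$. Under it, $K$ is a sum of independent Bernoulli variables with means $L_i/(L_i+e)$, so $K$ has mean $W$. Put
\[
Z_s(y)=K(y)-\sum_i(s_i-y_i),\qquad w(s)=\E_s[K]=\sum_i(1-e^{-s_i}).
\]
Then
\begin{equation}\label{ratio}
f_s=f_*\,e^{C+Z_s}\quad\text{on the set }\{y\in\mathscr B:y_i\le s_i\text{ for all }i\}.
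\end{equation}
The inequalities $\min\{1,L\}\le(1+e)L/(L+e)$ and $x/(1+x)\le\ln(1+x)$ give
\begin{equation}\label{compare}
w(s)\le\sum_i\min\{1,L_i\}\le4W\le4C.
\end{equation}
We use two lemmas.

\begin{lemma}\label{L1}
Let $S$ be a finite sum of independent $[0,1]$-valued variables, with mean $w$. For $t\ge0$,
\[
\E\exp\big(t\,|\sqrt S-\sqrt w|\big)\le\psi(t):=2\exp(t+t^2e^t).
\]
\end{lemma}

\begin{pf}
We have $|\sqrt S-\sqrt w|\le1+|\sqrt{S+1}-\sqrt{w+1}|\le1+|S-w|/\sqrt{w+1}$. For $|\theta|\le t$, convexity gives
\[
\E e^{\theta(S-w)}\le\exp\big(w(e^\theta-1-\theta)\big)\le\exp(w\theta^2e^t).
\]
Add the two bounds obtained with $\theta=\pm t/\sqrt{w+1}$.
\end{pf}

\begin{lemma}\label{L2}
There is $a>0$, depending only on $\ep$, such that for every $s\in\mathscr B$, with $w=w(s)$,
\[
\Pr\nolimits_s\{Z_s>z\sqrt w+a\}\le2\ep-\frac{\ep}{1+\sqrt w},\qquad
\Pr\nolimits_s\{Z_s>z\sqrt w-a\}>2\ep.
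\]
\end{lemma}

\begin{pf}
By (\ref{level}), $Z_s$ is the sum of the independent variables $\xi_i=\I\{E_i<s_i\}-\min\{E_i,s_i\}$. They have mean zero, and
\[
\E\xi_i^2=\int_0^{s_i}(1-x)^2e^{-x}dx+s_i^2e^{-s_i}=1-e^{-s_i}.
\]
Thus $Z_s$ has variance $w$. If $s_i\le1$, then $|\xi_i|\le1$. If $s_i>1$, then $|\xi_i|\le\max\{1,E_i\}$, so $\E|\xi_i|^3\le7<12(1-e^{-1})$. In both cases $\E|\xi_i|^3\le12\,\E\xi_i^2$. The Berry--Esseen inequality for independent summands, which holds with constant $1$, gives for $w>0$
\[
\sup_x\big|\Pr\nolimits_s\{Z_s>x\sqrt w\}-(1-\Phi(x))\big|\le12/\sqrt w.
\]

Let $a_0=13/\min_{|x-z|\le1}\Phi'(x)$. Choose $b>1$ with $b^{-2}<\min\{\ep,1-2\ep\}$, and put $a=a_0(|z|+b)$. If $\sqrt w\ge a_0$, the choices $x=z\pm a_0/\sqrt w$ show that the first probability in the lemma is at most $2\ep-1/\sqrt w$ and the second is at least $2\ep+1/\sqrt w$. If $\sqrt w<a_0$, then $z\sqrt w+a\ge a_0b$ and $z\sqrt w-a\le-a_0b$. By Chebyshev's inequality, the first probability is then at most $b^{-2}<\ep$ and the second is at least $1-b^{-2}>2\ep$.
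\end{pf}

We turn to the theorem. Write $h=f_*e^{z\sqrt K}/\Gamma$. By Lemma \ref{L1}, the normalizing constant satisfies $\Gamma\le\psi(|z|)e^{z\sqrt W}$. By (\ref{ratio}), $\omega_s=\Gamma\exp(C+Z_s-z\sqrt K)$ wherever $f_s>0$. Set
\[
x=\ln\frac{\psi(1)}{\gamma},\qquad B=\psi(|z|)\exp\big(C+z\sqrt W+a+|z|x\big).
\]
If $\omega_s>B$, then $Z_s>z\sqrt{w(s)}+a$ or $|\sqrt K-\sqrt{w(s)}|>x$. Under $\Pr_s$, the latter event has probability at most $\gamma$, by Lemma \ref{L1} and Markov's inequality. Lemma \ref{L2} and (\ref{compare}) now give
\[
\Pr\nolimits_s\{\omega_s>B\}\le2\ep-\frac{\ep}{1+2\sqrt C}+\gamma\le2\ep-7\gamma.
\]
Consequently,
\begin{equation}\label{bias}
\big|\E\widehat\M(s)-\M(s)\big|=\big|\E_s\big[(g-\tfrac12)\,\I\{\omega_s>B\}\big]\big|\le\ep-3\gamma.
\end{equation}

Each summand in (\ref{est}) has absolute value at most $B/2$ and second moment at most $B/4$. Since $\gamma\le1/16$, Bernstein's inequality yields
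\[
\Pr\big\{|\widehat\M(s)-\E\widehat\M(s)|>\gamma\big\}\le2\exp\Big(-\frac{T\gamma^2}{B/2+2B\gamma/3}\Big)\le2e^{-T\gamma^2/B}.
\]

Let $\mathscr S$ consist of the points of $\mathscr B$ whose coordinates are multiples of $\gamma/n$. By (\ref{lip}), $\max_{\mathscr S}\M\ge\oM-\gamma$. Also,
\begin{equation}\label{grid}
\ln|\mathscr S|\le\sum_i\ln(1+nL_i/\gamma)\le C+n\ln(en/\gamma).
\end{equation}
Take $T=\lceil B\gamma^{-2}\ln(20|\mathscr S|)\rceil$. With probability at least $0.9$, all deviations on $\mathscr S$ are at most $\gamma$. By (\ref{bias}), the total error is then at most $(\ep-3\gamma)+\gamma+\gamma=\ep-\gamma$.

Finally, $C\le\gamma^{-2}$ and $n\ln(en/\gamma)\le n^2/\gamma$, while $B$ is a constant times $\gamma^{-|z|}e^{C+z\sqrt W}$. Since $C+z\sqrt W\ge W+z\sqrt W\ge-z^2/4$, rounding up changes $T$ by at most a constant factor. All constants can be absorbed in a power of $1/\gamma\ge16$. This gives the stated bound on $T$.

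\section{Proof of Theorem 2}

We begin with the subsampling lemma discussed in Section 4.

\begin{lemma}\label{L3}
Let $p$ be a positive probability vector on a finite set $\mathcal I$, and let $\mathcal T$ be a set of size $b$. Given $G:(\mathcal I\times\mathcal T)^D\to[0,1]$, put $\phi(\mu)=\int G\,d\mu^{\otimes D}$ for probability measures $\mu$ on $\mathcal I\times\mathcal T$. Let $\phi^*$ be the maximum of $\phi(\mu)$ over those $\mu$ whose first marginal is $p$. Let $k=DJ^2$ for an integer $J\ge2$, let $I_1,\dots,I_k$ be independent with law $p$, and put
\[
\widehat\phi=\max_{t\in\mathcal T^k}\phi(\widehat\mu_t),
\]
where $\widehat\mu_t$ is the empirical measure of the pairs $(I_j,t_j)$. Then
\[
|\E\widehat\phi-\phi^*|\le\frac{D}{J^2}+\sqrt{\frac{2D\ln b}{J}}.
\]
\end{lemma}

\begin{pf}
Suppose that $\tau\in\mathcal T^k$ is random and that the pairs $X_j=(I_j,\tau_j)$ are exchangeable. The proportion of $D$-tuples from $\{1,\dots,k\}$ with a repeated entry is at most $D^2/k$, so
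\begin{equation}\label{rep}
|\E\phi(\widehat\mu_\tau)-\E G(X_1,\dots,X_D)|\le D/J^2.
\end{equation}
Taking the $X_j$ independent, with a law that attains $\phi^*$, gives $\E\widehat\phi\ge\phi^*-D/J^2$.

For the other direction, choose $\tau$ uniformly among the maximizers in the definition of $\widehat\phi$. The pairs $X_j$ are again exchangeable. Write $X_1^j=(X_1,\dots,X_j)$, let $H$ denote entropy, and put $\eta=H(I_1)$. By subadditivity and exchangeability, and because $(\tau_1,\dots,\tau_j)$ has entropy at most $j\ln b$,
\[
(k-j)\,H(I_{j+1}\mid X_1^j)\ge H(I_{j+1},\dots,I_k\mid X_1^j)\ge(k-j)\eta-j\ln b.
\]
Hence
\begin{equation}\label{ent}
H(I_{j+1}\mid X_1^j)\ge\eta-\frac{2j\ln b}{k}\qquad\text{for }j\le k/2.
\end{equation}
The numbers $H_j=H(X_{j+1}\mid X_1^j)$ are nonincreasing in $j$, by exchangeability. We have $H_0\le\eta+\ln b$, and (\ref{ent}) gives $H_{JD}\ge\eta-\ln b$. So there is $m\in\{0,D,\dots,(J-1)D\}$ with $H_m-H_{m+D}\le(2\ln b)/J$.

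Let $P$ be the conditional law of $(X_{m+1},\dots,X_{m+D})$ given $X_1^m$. Its $D$ marginals all equal one measure $\mu$, whose first marginal we call $\mu_1$. Define $\widetilde\mu(i,t)=p(i)\mu(t\mid i)$, with an arbitrary conditional law when $\mu_1(i)=0$. Then $\phi(\widetilde\mu)\le\phi^*$, and the relative entropies satisfy
\[
\mathrm{KL}(P\,\|\,\widetilde\mu^{\otimes D})=\mathrm{KL}(P\,\|\,\mu^{\otimes D})+D\,\mathrm{KL}(\mu_1\,\|\,p).
\]
Taking expectations, and using (\ref{ent}) with $m/k\le1/J$, we obtain
\[
\E\,\mathrm{KL}(P\,\|\,\widetilde\mu^{\otimes D})
=\sum_{l=0}^{D-1}(H_m-H_{m+l})+D\big[\eta-H(I_{m+1}\mid X_1^m)\big]\le\frac{4D\ln b}{J}.
\]
The inequalities of Pinsker and Jensen give $\E G(X_{m+1},\dots,X_{m+D})\le\phi^*+\sqrt{2D\ln b/J}$. Exchangeability and (\ref{rep}) finish the argument.
\end{pf}

We now prove the theorem in four steps. Put $\beta=\gamma/6$, so that $\beta D\ge4(C+1)$ and $D\ge24$.

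\medskip\noindent{\it Step 1: the parameters.}
By (\ref{compare}), there are at most $4CD\le D^2$ heavy blocks. This proves the bound on the number of blocks and settles the case with no light block. In the remaining case, let $\mathcal I$ be the set of light indices and $p(i)=L_i/\Lambda$. Again by (\ref{compare}),
\begin{equation}\label{light}
\Lambda\le\beta D,\qquad\sum_{i\in\mathcal I}L_i^2\le\Lambda/D\le\beta,\qquad k\ell^2=\Lambda^2/k\le1.
\end{equation}
Both $\ln(1+L/e)$ and $L/(L+e)$ lie in $[L/e-L^2,\,L/e]$. So the contributions of the light blocks to $C$ and $W$, and those of the new blocks to $C'$ and $W'$, all lie in $[\Lambda/e-1,\,\Lambda/e]$. Hence $|C'-C|\le1$ and $|W'-W|\le1$.

\medskip\noindent{\it Step 2: the grids.}
Let $\Theta$ be the set of parameter vectors of the heavy blocks whose coordinates are multiples of $\beta/D^2$. As in (\ref{grid}),
\[
\ln|\Theta|\le C+D^2\ln(eD^2/\beta)\le D+3D^2\ln D\le D^3.
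\]
Let $\mathcal T=\{0,1/D,\dots,1\}$. For $\theta\in\Theta$ and $t\in\mathcal T^{\mathcal I}$, write $\M(\theta,t)$ for the mean with heavy parameters $\theta$ and light parameters $L_it_i$. For $t\in\mathcal T^k$, write $\M'(\theta,t)$ for the reduced mean with parameters $\theta$ and $\ell t_j$. By (\ref{lip}) and (\ref{light}), each of $\oM$ and $\oM'$ exceeds the maximum over its grid by a number in $[0,2\beta]$.

\medskip\noindent{\it Step 3: a Poisson representation.}
Fix $\theta\in\Theta$ and a probability measure $\mu$ on $\mathcal I\times\mathcal T$. Take a Poisson variable $\bs P$ of mean $\Lambda$, pairs $(i_l,\tau_l)$ of law $\mu$, and variables $u_l$ uniform on $(0,1)$, for $l\ge1$, all independent. Give light block $i$ the level
\[
y_i=L_i\max\{u_l:\ l\le\bs P,\ i_l=i,\ u_l\le\tau_l\}.
\]
Draw the heavy levels independently, with parameters $\theta$, and put $F(\mu)=\E[g(y)]$.

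Consider a Poisson process of rate $L$ on an interval $(0,\tau]$. Its largest point, or $0$ if there is none, multiplied by $L$, has distribution function $e^{x-L\tau}$ on $[0,L\tau]$. This is the law in (\ref{level}) with parameter $L\tau$. By Poisson splitting, therefore,
\begin{equation}\label{poisson}
\M(\theta,t)=F(\mu_t)\quad(t\in\mathcal T^{\mathcal I}),\qquad
\M'(\theta,t)=F(\widehat\mu_t)\quad(t\in\mathcal T^k).
\end{equation}
Here $\mu_t$ gives mass $p(i)$ to $(i,t_i)$, and $\widehat\mu_t$ is as in Lemma \ref{L3}.

Let $G$ be the expectation of $g(y)\,\I\{\bs P\le D\}$ with the first $D$ pairs held fixed. This function does not depend on $\mu$. Define $\phi$, $\phi^*$ and $\widehat\phi$ from it as in Lemma \ref{L3}. For every $\mu$,
\begin{equation}\label{trunc}
0\le F(\mu)-\phi(\mu)\le\Pr\{\bs P>D\}\le\Lambda/D\le\beta.
\end{equation}

If $\mu$ has first marginal $p$, choose the $t_i$, $i\in\mathcal I$, independently with laws $\mu(\cdot\mid i)$. The experiments defining $F(\mu)$ and $\E F(\mu_t)$ can be coupled to agree unless some index occurs twice among $i_1,\dots,i_{\bs P}$. Index $i$ occurs a Poisson number of times with mean $L_i$, so this has probability at most $\sum_{i\in\mathcal I}L_i^2\le\beta$. Thus $\max_tF(\mu_t)\ge F(\mu)-\beta$. Together with (\ref{poisson}) and (\ref{trunc}), this gives
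\begin{equation}\label{close}
\Big|\max_t\M(\theta,t)-\phi^*\Big|\le\beta,\qquad\Big|\max_t\M'(\theta,t)-\widehat\phi\Big|\le\beta.
\end{equation}

\medskip\noindent{\it Step 4: concentration.}
Lemma \ref{L3}, with $b=D+1$ and $J=D^4$, gives $|\E\widehat\phi-\phi^*|\le2/D\le\beta$. Changing one $I_j$ changes $\widehat\phi$ by at most $D/k$. By McDiarmid's inequality,
\[
\Pr\{|\widehat\phi-\E\widehat\phi|>\beta\}\le2\exp(-2\beta^2k/D^2)\le2\exp(-2D^5).
\]
Since $2\exp(D^3-2D^5)<0.1$, with probability at least $0.9$ we have $|\widehat\phi-\phi^*|\le2\beta$ for all $\theta\in\Theta$. By (\ref{close}), the two grid maxima then differ by at most $4\beta$. Step 2 gives $|\oM'-\oM|\le6\beta=\gamma$.

\section{Proof of Theorem 3}

{\it Upper bound.} Put $\gamma=\ep/(8+16\sqrt{C+1})$ and form the reduced problem. Since $C'\le C+1$, Theorem \ref{T1} applies to it with this $\gamma$, conditionally on $I_1,\dots,I_k$. By Theorem \ref{T2}, the resulting estimate is within $\ep$ of $\oM$ with probability at least $0.8$. It uses at most
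\[
4D^{18}\gamma^{-c}\,e^{1+|z|}\,e^{C+z\sqrt W}
\]
simulations. Both $D$ and $1/\gamma$ are bounded by a power of $2+C$ whose exponent depends only on $\ep$. The median of $O(\ln(1/\delta))$ independent repetitions has the required confidence. All evaluation points can be generated before any value of $q$ is seen.

\medskip\noindent{\it Lower bound.} Let $\pi=\prod_i\pi_i$, where $(L_i+e)\pi_i$ consists of a mass $e-1$ at $0$, Lebesgue measure on $(0,L_i)$, and a unit mass at $L_i$. For $0<y_i\le L_i$,
\[
\int_{[y_i,L_i]}e^{y_i-s_i}\,\pi_i(ds_i)=\frac{(1-e^{y_i-L_i})+e^{y_i-L_i}}{L_i+e}=\frac1{L_i+e}.
\]
For $y_i=0$, the mass at $0$ raises this integral to $e/(L_i+e)$. Hence
\begin{equation}\label{mix}
\int f_s(y)\,\pi(ds)=f_*(y)\qquad\text{for every }y\in\mathscr B.
\end{equation}

In particular, $w(s)$ has mean $W$ under $\pi$. It is a sum of independent $[0,1]$-valued variables, so its variance is at most $W$, and
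\[
\int\big(\sqrt{w(s)}-\sqrt W\big)^2\,\pi(ds)\le\frac1W\int(w(s)-W)^2\,\pi(ds)\le1.
\]
The set $\mathscr G=\{s:|\sqrt{w(s)}-\sqrt W|\le2\}$ therefore has $\pi(\mathscr G)\ge3/4$. With $a$ from Lemma \ref{L2}, put
\[
u=z\sqrt W-2|z|-a,\qquad A_s=\{y\in\mathscr B:\ f_s(y)>0,\ Z_s(y)>u\}.
\]
Let $q_s(v,\Delta)$ be $1$ if the level of $\Delta$ lies in $A_s$, and $0$ otherwise. For $s\in\mathscr G$ we have $u\le z\sqrt{w(s)}-a$. By Lemma \ref{L2}, the function $q_s$ then has $\oM\ge\Pr_s\{Y\in A_s\}>2\ep$.

On the other hand, a fixed level is rarely in $A_s$. If $y\in A_s$, then $f_s(y)>e^{C+u}f_*(y)$ by (\ref{ratio}). So (\ref{mix}) gives
\begin{equation}\label{rare}
\pi\{s:y\in A_s\}\le e^{-C-u}.
\end{equation}
This also holds for levels outside $\mathscr B$, which lie in no $A_s$.

Take a valid algorithm using at most $T$ simulations, and run it on $q\equiv0$. Let $\alpha(s)$ be the probability that some evaluation point of this run has its level in $A_s$. The run does not depend on $s$, so (\ref{rare}) gives $\int\alpha\,d\pi\le Te^{-C-u}$. With the same internal randomness, the runs on $0$ and on $q_s$ agree unless such a point occurs. The output on $0$ is at most $\ep$ with probability at least $1-\delta$. For $s\in\mathscr G$, the output on $q_s$ is at most $\ep$ with probability at most $\delta$. Hence $\alpha\ge1-2\delta$ on $\mathscr G$, and
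\[
T\ge\tfrac34(1-2\delta)\,e^{-2|z|-a}\,e^{C+z\sqrt W}.
\]

\section{Proof of Theorem 4}

Put $C_0=(\ln R)/e$. For any block structure with volume ratio $R$, let $u=C_0-C\ge0$. Comparing derivatives shows that
\[
0\le x-\frac{x}{1+x}\le2\big(x-\ln(1+x)\big)\qquad\text{for }x\ge0.
\]
Summing over $x=L_i/e$ gives $0\le C_0-W\le2u$. Therefore
\[
C+z\sqrt W\le C_0+z\sqrt{C_0}-u+|z|\sqrt{2u}\le C_0+z\sqrt{C_0}+z^2/2.
\]
For $n$ scalar blocks with $\kappa_i=R^{1/n}$, both $C$ and $W$ tend to $C_0$ as $n\to\infty$. Theorem \ref{T3} thus yields
\[
c_1e^{C_0+z\sqrt{C_0}}\le\mathcal N^*(R)\le e^{z^2/2}(2+C_0)^{c_2}e^{C_0+z\sqrt{C_0}},
\]
with or without the restriction to scalar blocks.

\section{Proof of Theorem 5}

Let $\eta=(\frac12-\ep)/4$, $R=\eta^{-3}$ and $c_3=\eta/\ln R$. Take independent fair bits $\sigma_1,\dots,\sigma_n$. At a point of level $y$, let $q=\sigma_i$ if $i$ is the first index with $y_i>0$, and let $q=0$ if $y=0$. Then $\M(s)=\sum_i\sigma_ip_i(s)$, where $p_i(s)$ is the probability that this first index is $i$. We have $p_i(s)\le(\ln R)/n$ and $\sum_ip_i(s)\le1$.

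The choice $s_i=\sigma_iL_i$ gives $\oM\ge1-R^{-\sum_i\sigma_i/n}$. This is at least $1-\eta$ with probability tending to one.

An algorithm using at most $c_3n$ simulations sees at most $c_3n$ bits, and these contribute at most $\eta$ to $\M(\widehat s)$. Given its internal randomness and its observations, the other bits are independent and fair. Their contribution has conditional mean at most $1/2$ and conditional variance at most $(\ln R)/(4n)$. So $\M(\widehat s)\le\frac12+2\eta$ with probability tending to one. Thus
\[
\oM-\M(\widehat s)\ge\tfrac12-3\eta>\ep
\]
with probability tending to one, uniformly over such algorithms. For large $n$, some choice of the bits makes the failure probability exceed $\delta$.

\begin{thebibliography}{99}

\bibitem{AFKK} N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, ``Random sampling and approximation of MAX-CSPs,'' {\it J. Comput. System Sci.}, vol. 67, 2003.

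\bibitem{BL} B. R. Barmish and C. M. Lagoa, ``The uniform distribution: a rigorous justification for its use in robustness analysis,'' {\it Math. Control Signals Systems}, vol. 10, 1997.

\bibitem{BCC} M. Bernasconi, M. Castiglioni, A. Celli, G. Farina and G. Malavolta, ``A subsampling theorem for constraint satisfaction problems with large arity,'' arXiv:2608.00203, 2026.

\bibitem{BGK} M. Berta, L. Gavalakis and I. Kontoyiannis, ``A third information-theoretic approach to finite de Finetti theorems,'' arXiv:2304.05360, 2023.

\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' {\it Comm. Math. Phys.}, vol. 353, 2017.

\bibitem{CRBT} M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel, ``Channel simulation: finite blocklengths and broadcast channels,'' {\it IEEE Trans. Inform. Theory}, vol. 70, 2024.

\bibitem{CD} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' {\it Ann. Appl. Probab.}, vol. 28, 2018.

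\bibitem{Chen} X. Chen, ``Robust estimation of mean values,'' arXiv:0810.4727, 2008.

\bibitem{CZA1} X. Chen, K. Zhou and J. L. Aravena, ``Fast construction of robustness degradation function,'' arXiv:0805.1570.

\bibitem{CZA2} X. Chen, K. Zhou and J. L. Aravena, ``Probabilistic robustness analysis: risks, complexity and algorithms,'' arXiv:0707.0828.

\bibitem{CZA3} X. Chen, K. Zhou and J. L. Aravena, ``A statistical theory for the analysis of uncertain systems,'' arXiv:0707.0823.

\bibitem{GGR} O. Goldreich, S. Goldwasser and D. Ron, ``Property testing and its connection to learning and approximation,'' {\it J. ACM}, vol. 45, 1998.

\bibitem{Ion} E. L. Ionides, ``Truncated importance sampling,'' {\it J. Comput. Graph. Statist.}, vol. 17, 2008.

\bibitem{MS} A. Makur and J. Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.

\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' {\it IEEE Trans. Inform. Theory}, vol. 56, 2010.

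\bibitem{RM} C. Rose and I. S. Mian, ``Inscribed matter communication: Part II,'' arXiv:1606.05036, 2016.

\end{thebibliography}

\end{document}
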